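\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,pifont,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathbf X}
\newcommand{\G}{\mathbf G}
\newcommand{\M}{\mathbf M}
\newcommand{\D}{\mathbf D}
\newcommand{\bS}{\mathbf S}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\hG}{\hat G}
\newcommand{\eps}{\boldsymbol\epsilon}
\newcommand{\Orth}{\operatorname{Orth}}
\newcommand{\step}[1]{\text{\ding{\numexpr#1+171\relax}}}
\newcommand{\by}[2]{\overset{\step{#1}}{#2}}

\title{OptMuon Revisited: A Short Unified Proof of\\ the Noise-Adaptive Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

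\begin{abstract}
OptMuon (Yuan, 2026) moves along the polar factor of a momentum matrix and computes its step length from the observed gradients. Its two variants reach expected gradient norm $\tilde{\mathcal O}(T^{-1/2}+\sigma^{1/2}T^{-1/4})$ under average smoothness and $\tilde{\mathcal O}(T^{-1/2}+\sigma^{1/3}T^{-1/3})$ under individual smoothness. The original analysis handles the variants separately, and its hardest step in each case is a second-moment bound for the accumulated tracking error. We give one short, self-contained proof of both rates in which that step does not occur. The weighted squared step lengths have a logarithmic sum on every trajectory, so by Cauchy--Schwarz only the square root of the tracking error enters the descent inequality, and a first moment suffices. Dividing the momentum by its total weight, in the analysis only, also removes all total-variation estimates for the non-monotone momentum coefficient. We keep the algorithms, the assumptions and the powers of the logarithm, and our explicit constants are no larger than the original ones. The same argument gives the rate $\mathcal O(T^{-1/2})$, with no logarithm, when $\sigma=0$.
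\end{abstract}

\section{Introduction}

Consider the possibly nonconvex problem
\begin{equation}\label{eq:problem}
\min_{\X\in\mathbb R^{m\times n}} f(\X):=\E_{\xi\sim\mathcal D}[f(\X;\xi)],\qquad n\le m,
\end{equation}
accessed through stochastic gradients of variance at most $\sigma^2$. A method is judged by the expected Frobenius norm $\E\|\nabla f(\X_{\rm out})\|$, where $\X_{\rm out}$ is drawn uniformly from its first $T$ iterates.

Muon \cite{jordan} takes the polar factor of a momentum matrix as its search direction. Yuan \cite{optmuon} equipped this direction with a momentum coefficient and a step length of AdaGrad-Norm type, neither of which uses any problem constant. The resulting method, OptMuon, has a plain-momentum variant (A) and a variance-reduced variant (I). For bounded stochastic gradients, the main result of \cite{optmuon} is the pair of bounds
\begin{align*}
\text{OptMuon-A:}\quad \E\|\nabla f(\X_{\rm out})\|&=\mathcal O\Big(\frac{\ln^2(e+T)}{T^{1/2}}+\frac{\sigma^{1/2}\ln(e+T)}{T^{1/4}}\Big)&&\text{(average smoothness)},\\
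\text{OptMuon-I:}\quad \E\|\nabla f(\X_{\rm out})\|&=\mathcal O\Big(\frac{\ln^{3/2}(e+T)}{T^{1/2}}+\frac{\sigma^{1/3}\ln(e+T)}{T^{1/3}}\Big)&&\text{(individual smoothness)}.
\end{align*}

The main difficulty of that proof comes from one cross term. Let $d_t$ be the step length and $s_t$ the error of the momentum as an estimate of $\nabla f(\X_t)$. For suitable weights $w_t$, the tracking error $U=\sum_t w_ts_t^2$ has expectation of order $\Lambda\asymp\ln(e+T)$. The descent inequality bounds the total progress $W$ in terms of $\sum_t d_ts_t$. In \cite{optmuon} this term is split by Young's inequality and partly absorbed into $W$, which gives $W\lesssim\Lambda+U$. Since the step size is self-normalized, the momentum energy is controlled by $W^2$, and so a bound on $\E[U^2]$ is needed.

We observe that the step-size rule enforces $\sum_t d_t^2/w_t\le\Lambda$ on every trajectory. Therefore
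\begin{equation}\label{eq:key}
\sum_t d_ts_t\le\Big(\sum_t\frac{d_t^2}{w_t}\Big)^{1/2}\Big(\sum_t w_ts_t^2\Big)^{1/2}\le\sqrt{\Lambda U}.
\end{equation}
Now $W^2\lesssim\Lambda^2+\Lambda U$ is linear in $U$, and the bound on $\E[U]$ is enough.

\paragraph{Contributions.} The algorithms and the two rates are due to Yuan. What we add is the following.
\begin{itemize}[leftmargin=1.5em,itemsep=0.3ex]
\item \textbf{A First-Moment Proof.} Inequality \eqref{eq:key} replaces both second-moment lemmas of \cite{optmuon}, along with the weighted noise comparison and the martingale variance estimates on which they rest.
\item \textbf{One Argument for Both Variants.} Divided by its total weight, the momentum of OptMuon-A is an exact moving average. The two variants then share one error recursion, and the oscillation of the momentum coefficient contributes no error term.
\item \textbf{The Theorems at Full Strength.} Theorem~\ref{thm:main} implies both theorems of \cite{optmuon}, including their explicit constants. Corollary~\ref{cor:zero} removes the logarithms when $\sigma=0$.
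\end{itemize}

\paragraph{Organization.} Section~\ref{sec:related} reviews earlier analyses and credits the tools we borrow. Sections~\ref{sec:prel} and~\ref{sec:alg} recall the setting and the algorithms. Section~\ref{sec:rate} states the lemmas and the theorem, and Section~\ref{sec:conc} gives closing remarks. All proofs are in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{Noise-Adaptive and Lipschitz-Free Methods.} Noise-adaptive nonconvex rates for AdaGrad-type step sizes appear in \cite{liorabona,ward}, and STORM \cite{storm} introduced the recursive momentum used by OptMuon-I. STORM$^+$ \cite{stormplus} needs no problem constants but assumes a bounded objective. META-STORM \cite{metastorm} drops that assumption and bounds fractional moments of the gradient norm. Jiang et al.\ \cite{jiang} obtain logarithm-free rates without bounded gradients, for a different method that selects among three candidates by validation. We take four devices from this literature: the logarithmic bound for self-normalized sums \cite{ward}, the STORM error recursion with its weighted potential \cite{storm}, the replacement of a conditional variance by a second moment \cite{storm,stormplus}, and the concluding self-bounding argument \cite{liorabona,storm}.

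\paragraph{Orthogonalized and Normalized Updates.} Descent inequalities that are linear in the momentum error are standard for normalized momentum \cite{cutkoskymehta}, and we start from one. Dividing a momentum by the sum of its weights is the bias correction of Adam \cite{adam}, which we apply with random coefficients. That alignment and size bounds can stand in for exact orthogonalization is used in recent analyses of Muon with finitely many Newton--Schulz steps \cite{peng,wang}.

\paragraph{Relation to the Original Analysis.} The closest work is \cite{optmuon}, which contains the only earlier proof of these two theorems that we know of. The bounded-gradient analysis of the related method OptEMA-M \cite{optema} also passes through $\E[U^2]$. The analysis of NABLA \cite{nabla} concerns a preconditioned method with a fixed momentum coefficient and does not cover OptMuon. We keep the outline of \cite{optmuon}: bound a weighted tracking error, apply descent, remove the weights, and solve a scalar inequality. We invoke none of its lemmas. Table~\ref{tab:compare} shows what changes.

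\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{|l|l|l|}
\hline
Ingredient & Proof in \cite{optmuon} & This paper\\
\hline\hline
Structure & seven lemmas per variant, plus shared ones & five lemmas in total\\\hline
Tracking error & $\E[U]$ and $\E[U^2]$ & $\E[U]$\\\hline
Non-monotone coefficient & ratio and total-variation bounds & Lemmas~\ref{lem:coef} and~\ref{lem:norm} (pointwise)\\\hline
Size of the momentum & comparison with the gradient energy & $\|\M_t\|\le2\hG t$ inside a logarithm\\\hline
Noise & weighted self-normalized comparison & variance $\le$ second moment\\\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prel}

\paragraph{Notation.} Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. The samples $\xi_1,\xi_2,\dots$ are independent with law $\mathcal D$. We let $\F_t$ be generated by $\xi_1,\dots,\xi_t$ and put $\E_t:=\E[\,\cdot\mid\F_{t-1}]$. We write
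\[
\G_t:=\nabla f(\X_t;\xi_t),\qquad g_t:=\|\G_t\|,\qquad \nabla_t:=\nabla f(\X_t),\qquad \eps_t:=\G_t-\nabla_t.
\]
A sum $\sum_t$ runs over $1\le t\le T$. Inequalities between random variables hold almost surely.

\subsection{Orthogonalization Operator}

If $\M=\mathbf U\Sigma\mathbf V^\top$ is a measurably chosen thin singular value decomposition, then $\Orth(\M):=\mathbf U\mathbf V^\top$. This matrix has $n$ unit singular values, and its inner product with $\M$ is $\operatorname{tr}\Sigma$. Hence
\begin{equation}\label{eq:orth}
\|\Orth(\M)\|^2\le n,\qquad \langle\Orth(\M),\M\rangle\ge\|\M\|.
\end{equation}

\subsection{Standing Assumptions}

The four assumptions are those of \cite{optmuon}. Each is required for all $\X,\X'\in\mathbb R^{m\times n}$.

\begin{assumption}[Lower bound]\label{ass:low}
$f(\X)\ge f_*$ for some $f_*\in\mathbb R$.
\end{assumption}

\begin{assumption}[Unbiasedness and variance]\label{ass:var}
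$\E_\xi[\nabla f(\X;\xi)]=\nabla f(\X)$ and $\E_\xi\|\nabla f(\X;\xi)-\nabla f(\X)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
For OptMuon-A, $\|\nabla f(\X)-\nabla f(\X')\|\le L\|\X-\X'\|$ (average smoothness). For OptMuon-I, $\|\nabla f(\X;\xi)-\nabla f(\X';\xi)\|\le L\|\X-\X'\|$ for every $\xi$ (individual smoothness).
\end{assumption}

\begin{assumption}[Bounded stochastic gradients]\label{ass:bg}
$\|\nabla f(\X;\xi)\|\le\hG$ almost surely.
\end{assumption}

\begin{remark}
By Jensen's inequality, individual smoothness implies average smoothness. So $\nabla f$ is $L$-Lipschitz for both variants.
\end{remark}

\section{The OptMuon Algorithms}\label{sec:alg}

We restate the method of \cite{optmuon}. Its inputs are a learning rate $\theta>0$ and a point $\X_1$. Set $\X_0=\X_1$ and $\M_0=\mathbf 0$. Option~A uses the exponent $q=1/2$ and Option~I uses $q=2/3$. Iteration $t\ge1$ has four steps.

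\paragraph{Steps S1 and S2: Sample and Coefficient.} Draw $\xi_t$ and compute $\G_t$. With $H_0=\tau_0=\tau_1=\alpha_0=1$, set
\[
\alpha_t:=\tau_t^{-q},\qquad H_t:=1+\sum_{i=1}^tg_i^2,\qquad \tau_{t+1}:=\frac{H_t}{1+\max_{1\le i\le t}g_i^2}.
\]
Thus $\alpha_t$ is the $\F_{t-1}$-measurable coefficient called $\rho_{t-1}$ in \cite{optmuon}. We need only the following facts about it.

\begin{lemma}[Coefficient Bounds]\label{lem:coef}
(Proof in Appendix~\ref{app:coef}) Let $\lambda:=1+\hG^2$. For all $t\ge1$:
\begin{enumerate}[label=\textbf{(\alph*)},itemsep=0.2ex]
\item $H_{t-1}/\lambda\le\tau_t\le H_{t-1}$.
\item $1\le\tau_t\le\tau_{t-1}+1$. In particular, $\tau_t\le t$ and $\tau_{t+1}\le2\tau_t$.
\item $(1-\alpha_t)/\alpha_t\le1/\alpha_{t-1}$.
\end{enumerate}
\end{lemma}

\paragraph{Step S3: Momentum and Step Size.} With $\G_t':=\nabla f(\X_{t-1};\xi_t)$, set
\begin{align*}
\text{A:}\quad \M_t&=\G_t+(1-\alpha_t)\M_{t-1},&
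\gamma_t&=\min\Big\{\alpha_t^2,\ \alpha_t\Big(1+\sum_{j=1}^t\alpha_j\|\M_j\|^2\Big)^{-1/2}\Big\};\\
\text{I:}\quad \M_t&=\G_t+(1-\alpha_t)(\M_{t-1}-\G'_t),&
\gamma_t&=\min\Big\{\sqrt{\alpha_t},\ \Big(1+\sum_{j=1}^t\frac{\|\M_j\|^2}{\sqrt{\alpha_j}}\Big)^{-1/2}\Big\}.
\end{align*}

\paragraph{Step S4: Orthogonalized Update.} Set
\[
\X_{t+1}=\X_t-\theta d_t\Orth(\M_t),\qquad d_t:=\gamma_t\|\M_t\|.
\]

\section{Convergence Guarantees}\label{sec:rate}

Fix $T\ge1$ and let Assumptions~\ref{ass:low}--\ref{ass:bg} hold. Every statement below applies to both options.

\paragraph{Notation.} We use the constants
\[
p:=1-q\le\tfrac12,\qquad F_1:=f(\X_1)-f_*,\qquad \delta:=nL^2\theta^2,\qquad \nu:=4\lambda+\delta,
\]
and the weights $w_t:=\tau_t^{-p}\le1$, for which $\alpha_tw_t=1/\tau_t$. In Option~A, $\M_t$ is a weighted sum of $\G_1,\dots,\G_t$, and its total weight $c_t$ satisfies
\[
c_0=0,\qquad c_t=1+(1-\alpha_t)c_{t-1}.
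\]
For $t\ge1$, define an averaging rate $a_t$, a gradient estimate $\D_t$ and a scalar $v_t$ as follows.
\[
\begin{array}{c|c|ccc}
 & w_t & a_t & \D_t & v_t\\\hline
\text{Option A} & \alpha_t & 1/c_t & \M_t/c_t & \alpha_t\|\M_t\|\\
\text{Option I} & \sqrt{\alpha_t} & \alpha_t & \M_t & \|\M_t\|
\end{array}
\]
Then $a_t\in(0,1]$ is $\F_{t-1}$-measurable and $a_1=1$. The two rules for $\gamma_t$ become the single formula
\begin{equation}\label{eq:step}
d_t=v_t\min\{w_t,\,Q_t^{-1/2}\},\qquad Q_t:=1+\sum_{j=1}^t\frac{v_j^2}{w_j}.
\end{equation}
With $\D_0:=\mathbf 0$ and $d_0:=0$, let $\bS_t:=\D_t-\nabla_t$, $s_t:=\|\bS_t\|$, and
\[
U:=\sum_tw_ts_t^2,\qquad R:=\Big(\sum_t\|\nabla_t\|^2\Big)^{1/2}.
\]
Finally, $\Lambda\ge1$ denotes any \emph{deterministic} number such that $\max\{H_T,Q_T\}\le e^\Lambda$.

\subsection{Analysis for OptMuon-A and OptMuon-I}\label{sec:both}

The first lemma says that normalizing the momentum costs only a constant factor.

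\begin{lemma}[Normalization]\label{lem:norm}
(Proof in Appendix~\ref{app:norm}) For all $t\ge1$, $\frac12\le\alpha_t/a_t\le\sqrt\lambda$. Hence $\frac12\|\D_t\|\le v_t\le\sqrt\lambda\,\|\D_t\|$.
\end{lemma}

\begin{lemma}[Logarithmic Sums]\label{lem:log}
(Proof in Appendix~\ref{app:log}) One may take $\Lambda=\ln\lambda+4\ln(e+T)$. For any valid choice of $\Lambda$,
\[
\sum_t\frac{d_t^2}{w_t}\le\Lambda,\qquad \sum_t\frac{g_t^2}{\tau_t}\le2\lambda\Lambda.
\]
\end{lemma}

\begin{lemma}[Tracking Error]\label{lem:track}
(Proof in Appendix~\ref{app:track}) $\E[U]\le4\lambda\nu\Lambda$.
\end{lemma}

The next lemma contains the step \eqref{eq:key}. It holds on each trajectory, and $U$ appears in it only under a square root.

\begin{lemma}[Pathwise Gradient Bound]\label{lem:path}
(Proof in Appendix~\ref{app:path}) Let $Y:=\sqrt\lambda\,\big(2F_1/\theta+2\sqrt{n\nu}\,\Lambda+3\sqrt{n\Lambda U}\big)$. Then $R^2\le H_T^{p}\,Y^2$ and $Q_T\le H_T^{2p}\,Y^2$.
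\end{lemma}

The first of these two bounds and Lemma~\ref{lem:track} give the main result.

\begin{theorem}\label{thm:main}
(Proof in Appendix~\ref{app:main}) Let Assumptions~\ref{ass:low}--\ref{ass:bg} hold, and define
\[
C:=4\sqrt\lambda\,F_1/\theta+80\lambda\sqrt{n\nu}\,\ln(e+\hG^2).
\]
Then, for every $T\ge1$,
\begin{align*}
\text{OptMuon-A:}\qquad \E\Big[\frac1T\sum_{t=1}^T\|\nabla f(\X_t)\|\Big]&\le C^2\,\frac{\ln^2(e+T)}{T^{1/2}}+C\,\frac{\sigma^{1/2}\ln(e+T)}{T^{1/4}},\\
\text{OptMuon-I:}\qquad \E\Big[\frac1T\sum_{t=1}^T\|\nabla f(\X_t)\|\Big]&\le C^{3/2}\,\frac{\ln^{3/2}(e+T)}{T^{1/2}}+C\,\frac{\sigma^{1/3}\ln(e+T)}{T^{1/3}}.
\end{align*}
Each left-hand side equals $\E\|\nabla f(\X_{\rm out})\|$ when the index of $\X_{\rm out}$ is uniform on $\{1,\dots,T\}$ and independent of the samples.
\end{theorem}

\begin{remark}
\ding{182} The four coefficients above are at most the corresponding explicit coefficients in \cite[Sections 5.1 and 5.2]{optmuon}, as Appendix~\ref{app:const} verifies.
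\ding{183} For OptMuon-I, the proof uses only the mean-square condition $\E_\xi\|\nabla f(\X;\xi)-\nabla f(\X';\xi)\|^2\le L^2\|\X-\X'\|^2$.
\ding{184} Any measurable map satisfying \eqref{eq:orth} may replace $\Orth$. An example is any fixed number of cubic Newton--Schulz steps $\mathbf Z\mapsto\frac12\mathbf Z(3\mathbf I-\mathbf Z^\top\mathbf Z)$ started at $\M/\|\M\|$, with $\mathbf 0$ sent to $\mathbf 0$. Indeed, each step keeps the singular vectors and maps a singular value $z\in[0,1]$ into $[z,1]$.
\end{remark}

\subsection{Analysis for the Zero-Noise Regime}\label{sec:zero}

Without noise the trajectory is deterministic, so $\Lambda$ can be fitted to it. The preceding estimates then bound $\Lambda$ independently of $T$.

\begin{corollary}\label{cor:zero}
(Proof in Appendix~\ref{app:zero}) If $\sigma=0$, then $\sum_{t=1}^\infty\|\nabla f(\X_t)\|^2\le C_0^2$ for a constant $C_0$ depending only on $C$. In particular, $\E\|\nabla f(\X_{\rm out})\|\le C_0T^{-1/2}$ for every $T\ge1$.
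\end{corollary}

\section{Conclusion}\label{sec:conc}

Both OptMuon guarantees follow from a first-moment tracking bound and a pathwise descent bound. The sum $\sum_td_t^2/w_t$ serves in both. It limits the error that the moving iterate causes in the gradient estimate, and it limits the harm that this error does to descent. The second use is what makes higher moments unnecessary.

\paragraph{Limitations and Future Work.} Like the original proof, ours needs bounded stochastic gradients. We do not know whether the logarithms can be removed for these algorithms when $\sigma>0$, and we have not optimized the dependence on $n$ and $\hG$. It would be natural to try \eqref{eq:key} on other self-normalized momentum methods, such as OptEMA.

\begin{thebibliography}{99}\small

\bibitem{cutkoskymehta} A.~Cutkosky and H.~Mehta. Momentum improves normalized SGD. In \emph{ICML}, 2020.

\bibitem{storm} A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in non-convex SGD. In \emph{NeurIPS}, 2019.

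\bibitem{jiang} W.~Jiang, Y.~Wang, S.~Yang, L.~Zhang, and Z.~Li. Adaptive variance reduction across smoothness and noise conditions. arXiv:2610.13799, 2026.

\bibitem{jordan} K.~Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

\bibitem{adam} D.~P. Kingma and J.~Ba. Adam: A method for stochastic optimization. In \emph{ICLR}, 2015.

\bibitem{stormplus} K.~Y. Levy, A.~Kavis, and V.~Cevher. STORM$^+$: Fully adaptive SGD with momentum for nonconvex optimization. arXiv:2111.01040, 2021.

\bibitem{liorabona} X.~Li and F.~Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. In \emph{AISTATS}, 2019.

\bibitem{nabla} Y.~Li and G.~Yuan. NABLA: A noise-adaptive blockwise left-right preconditioning algorithm for stochastic optimization. arXiv:2611.32781, 2026.

\bibitem{metastorm} Z.~Liu, T.~D. Nguyen, T.~H. Nguyen, A.~Ene, and H.~L. Nguyen. META-STORM: Generalized fully-adaptive variance reduced SGD for unbounded functions. arXiv:2209.14853, 2022.

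\bibitem{peng} H.~Peng, H.~Wang, and Y.~Yu. Convergence of practical Muon with finite Newton--Schulz iterations and Nesterov momentum. arXiv:2609.39595, 2026.

\bibitem{wang} H.~Wang, Y.~Wu, M.~Liwang, X.~Yi, and Y.~Hong. Convergence of practical Muon. arXiv:2609.33152, 2026.

\bibitem{ward} R.~Ward, X.~Wu, and L.~Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem{optema} G.~Yuan. OptEMA: Adaptive exponential moving average for stochastic optimization with zero-noise optimality. arXiv:2603.09923, 2026.

\bibitem{optmuon} G.~Yuan. OptMuon: Closed-loop orthogonalized momentum methods for stochastic optimization with zero-noise optimality. arXiv:2606.08783, 2026.

\end{thebibliography}

\clearpage
\appendix
\noindent{\huge Appendix}

\medskip\noindent Appendices~\ref{app:alg} and~\ref{app:both} make up the whole proof of Theorem~\ref{thm:main}. Appendix~\ref{app:zero} treats the zero-noise case, and Appendix~\ref{app:const} compares constants with \cite{optmuon}. For fixed $T$, all random variables below are bounded by Assumption~\ref{ass:bg}, so all expectations are finite.

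\section{Proofs for Section~\ref{sec:alg}}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:coef}}\label{app:coef}

\begin{proof}
The case $t=1$ is immediate, so let $t\ge2$. The denominator of $\tau_t$ lies in $[1,\lambda]$ and is at most $H_{t-1}$. This gives (a) and $\tau_t\ge1$. From $\tau_{t-1}$ to $\tau_t$ the denominator does not decrease, and the numerator gains $g_{t-1}^2$, which is less than the new denominator. This gives (b). Finally, $1/\alpha_t\le(\tau_{t-1}+1)^q\le1/\alpha_{t-1}+1$, which is (c).
\end{proof}

\section{Proofs for Section~\ref{sec:both}}\label{app:both}

\subsection{Proof of Lemma~\ref{lem:norm}}\label{app:norm}

\begin{proof}
Since $v_t=(\alpha_t/a_t)\|\D_t\|$, it suffices to bound $\alpha_t/a_t$. This ratio is $1$ in Option~I and $\alpha_tc_t$ in Option~A. In Option~A, $c_t$ is a convex combination of $1/\alpha_t$ and $c_{t-1}$, so Lemma~\ref{lem:coef}(a) gives
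\[
c_t\le\max_{1\le i\le t}\sqrt{\tau_i}\le\sqrt{H_{t-1}}\le\sqrt\lambda/\alpha_t.
\]
The bound $c_t\ge1/(2\alpha_t)$ holds for $t=1$. If it holds for $t-1$, then Lemma~\ref{lem:coef}(c) gives
\[
c_t\ge1+\frac{1-\alpha_t}{2\alpha_{t-1}}\ge1+\frac{(1-\alpha_t)^2}{2\alpha_t}=\frac{1+\alpha_t^2}{2\alpha_t}\ge\frac1{2\alpha_t}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:log}}\label{app:log}

\begin{proof}
In both options $\|\M_t\|\le\|\M_{t-1}\|+2\hG$, so $v_t\le2\hG t$. Also $1/w_t\le\tau_t\le t$. Hence $Q_T\le1+4\hG^2\sum_tt^3\le\lambda(T+1)^4$. As $H_T\le\lambda T$, the stated $\Lambda$ is valid.

By \eqref{eq:step}, and because $1/\tau_t\le2/\tau_{t+1}\le2\lambda/H_t$ by Lemma~\ref{lem:coef},
\[
\frac{d_t^2}{w_t}\le\frac{Q_t-Q_{t-1}}{Q_t}\le\ln\frac{Q_t}{Q_{t-1}},\qquad
\frac{g_t^2}{\tau_t}\le2\lambda\,\frac{H_t-H_{t-1}}{H_t}\le2\lambda\ln\frac{H_t}{H_{t-1}}.
\]
Both bounds telescope, with $Q_0=H_0=1$.
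\end{proof}

\subsection{Proof of Lemma~\ref{lem:track}}\label{app:track}

\begin{proof}
\textbf{A Common Recursion.} Let $\Gamma_t:=\mathbf 0$ in Option~A and $\Gamma_t:=\G_t-\G'_t$ in Option~I. Then Step S3 reads $\D_t=(1-a_t)(\D_{t-1}+\Gamma_t)+a_t\G_t$. For Option~A this follows from $(1-\alpha_t)c_{t-1}/c_t=1-a_t$. Subtracting $\nabla_t$ gives
\[
\bS_t=(1-a_t)(\bS_{t-1}+\Delta_t)+a_t\eps_t,\qquad \Delta_t:=\Gamma_t-(\nabla_t-\nabla_{t-1}).
\]
The matrix $\Delta_t$ is $\F_{t-1}$-measurable in Option~A, and it equals $\Gamma_t-\E_t\Gamma_t$ in Option~I. Also $\eps_t=\G_t-\E_t\G_t$. A variance is at most the second moment, so Assumption~\ref{ass:smooth} and \eqref{eq:orth} give
\[
\E_t\|\eps_t\|^2\le\E_t[g_t^2],\qquad \E_t\|\Delta_t\|^2\le L^2\|\X_t-\X_{t-1}\|^2\le\delta d_{t-1}^2.
\]
We claim that $P_t:=(w_t/\alpha_t)s_t^2$ satisfies
\begin{equation}\label{eq:rec}
\E_t[P_t]\le(1-a_t)P_{t-1}+\E_t[b_t],\qquad b_t:=\frac{4g_t^2}{\tau_t}+2\sqrt\lambda\,\delta\,\frac{d_{t-1}^2}{w_{t-1}}.
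\end{equation}

\noindent\textbf{Option A.} Here $P_t=s_t^2$, and
\begin{align*}
\E_t[s_t^2]&\by{1}{=}\Big\|(1-a_t)\bS_{t-1}+a_t\cdot\frac{1-a_t}{a_t}\Delta_t\Big\|^2+a_t^2\,\E_t\|\eps_t\|^2\\
&\by{2}{\le}(1-a_t)s_{t-1}^2+\frac{(1-a_t)^2}{a_t}\,\delta d_{t-1}^2+a_t^2\,\E_t[g_t^2],
\end{align*}
where step \step{1} uses $\E_t\eps_t=\mathbf 0$, and step \step{2} uses the convexity of $\|\cdot\|^2$. By Lemma~\ref{lem:norm}, $(1-a_t)/a_t=c_t-1\le c_{t-1}\le\sqrt\lambda/w_{t-1}$ and $a_t^2\le4\alpha_t^2=4/\tau_t$. This proves \eqref{eq:rec}.

\medskip\noindent\textbf{Option I.} Here $P_t=s_t^2/w_t$ and $a_t=\alpha_t=w_t^2$. Since $\Delta_t$ and $\eps_t$ have conditional mean zero,
\begin{align*}
\E_t[s_t^2]&=(1-\alpha_t)^2s_{t-1}^2+\E_t\|(1-\alpha_t)\Delta_t+\alpha_t\eps_t\|^2\\
&\le(1-\alpha_t)^2\big(s_{t-1}^2+2\delta d_{t-1}^2\big)+2\alpha_t^2\,\E_t[g_t^2].
\end{align*}
Divide by $w_t$. Lemma~\ref{lem:coef}(c) gives $(1-\alpha_t)/w_t\le\sqrt{(1-\alpha_t)/\alpha_t}\le1/w_{t-1}$, and $\alpha_t^2/w_t=1/\tau_t$. This proves \eqref{eq:rec}.

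\medskip\noindent\textbf{Final Bound.} Multiply \eqref{eq:rec} by the $\F_{t-1}$-measurable factor $1+a_t\le2$ and take expectations:
\[
\E[P_t]+\E[a_tP_t]\le\E[(1-a_t^2)P_{t-1}]+2\,\E[b_t].
\]
Since $a_1=1$, summing over $t$ yields $\E[\sum_ta_tP_t]\le2\,\E[\sum_tb_t]$. By Lemma~\ref{lem:log}, $\sum_tb_t\le(8\lambda+2\sqrt\lambda\,\delta)\Lambda\le2\sqrt\lambda\,\nu\Lambda$. By Lemma~\ref{lem:norm}, $U=\sum_t\alpha_tP_t\le\sqrt\lambda\sum_ta_tP_t$. Together these give $\E[U]\le4\lambda\nu\Lambda$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:path}}\label{app:path}

\begin{proof}
\textbf{Bounding the Progress $W:=\sum_td_tv_t$.} As $\D_t$ is a positive multiple of $\M_t$ and $\nabla_t=\D_t-\bS_t$, \eqref{eq:orth} gives $\langle\Orth(\M_t),\nabla_t\rangle\ge\|\D_t\|-\sqrt n\,s_t$. Since $\nabla f$ is $L$-Lipschitz,
\[
f(\X_{t+1})\le f(\X_t)-\theta d_t\|\D_t\|+\theta\sqrt n\,d_ts_t+\tfrac12Ln\theta^2d_t^2.
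\]
Therefore
\begin{equation}\label{eq:W}
\frac W{\sqrt\lambda}\by{1}{\le}\sum_td_t\|\D_t\|
\by{2}{\le}\frac{F_1}\theta+\sqrt n\sum_td_ts_t+\frac{Ln\theta}2\sum_td_t^2
\by{3}{\le}\frac{F_1}\theta+\sqrt{n\Lambda U}+\frac{\sqrt{n\nu}}2\Lambda,
\end{equation}
where step \step{1} uses Lemma~\ref{lem:norm}; step \step{2} sums the descent inequality and uses $f(\X_{T+1})\ge f_*$; step \step{3} uses $\sum_td_t^2\le\sum_td_t^2/w_t\le\Lambda$ from Lemma~\ref{lem:log}, the Cauchy--Schwarz inequality \eqref{eq:key}, and $Ln\theta=\sqrt{n\delta}\le\sqrt{n\nu}$. Since $\lambda,n,\Lambda\ge1$ and $\nu\ge4$, \eqref{eq:W} implies $2(1+W)+\sqrt U\le Y$.

\medskip\noindent\textbf{Removing the Weights.} Put $K:=H_T^p\ge1$ and $y:=K^{-1}\sum_tv_t^2$. For $t\le T$, Lemma~\ref{lem:coef}(a) gives $1/w_t\le K$, and so $Q_t\le K^2(1+y)$. By \eqref{eq:step},
\[
Ky=\sum_td_tv_t\max\{1/w_t,\sqrt{Q_t}\}\le WK\sqrt{1+y}.
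\]
Thus $\sqrt{1+y}=(1+y)/\sqrt{1+y}\le1+W$. It follows that $Q_T\le K^2Y^2$. By the triangle inequality and $\|\D_t\|\le2v_t$,
\[
R\le\Big(\sum_t\|\D_t\|^2\Big)^{1/2}+\Big(\sum_ts_t^2\Big)^{1/2}\le2\sqrt{Ky}+\sqrt{KU}\le\sqrt K\big(2(1+W)+\sqrt U\big)\le\sqrt K\,Y.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $x:=\E[R]$ and $B:=4\sqrt\lambda\,F_1/\theta+16\lambda\sqrt{n\nu}\,\Lambda\ge2$. Minkowski's inequality and Lemma~\ref{lem:track} give
\[
\sqrt{\E[Y^2]}\le\sqrt\lambda\,\Big(2F_1/\theta+2\sqrt{n\nu}\,\Lambda+3\sqrt{n\Lambda\,\E[U]}\Big)\le B/2.
\]
Since $\G_t=\nabla_t+\eps_t$, we have $\sqrt{H_T}\le1+R+(\sum_t\|\eps_t\|^2)^{1/2}$, and hence $\E[\sqrt{H_T}]\le1+x+\sigma\sqrt T$. Therefore
\[
x\by{1}{\le}\sqrt{\E[Y^2]\,\E[H_T^p]}\by{2}{\le}\frac B2\big(\E[\sqrt{H_T}]\big)^p\by{3}{\le}B\max\{1,\,x,\,\sigma\sqrt T\}^p,
\]
where step \step{1} uses Lemma~\ref{lem:path} and Cauchy--Schwarz; step \step{2} uses Jensen's inequality with $2p\le1$; step \step{3} uses $3^p\le2$. If the maximum is $1$ or $x$, then $x\le B^{1/q}$, because $q=1-p$. So in every case
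\begin{equation}\label{eq:x}
\E[R]\le B^{1/q}+B\sigma^pT^{p/2}.
\end{equation}
Take $\Lambda=\ln\lambda+4\ln(e+T)\le5\ln(e+\hG^2)\ln(e+T)$, so that $B\le C\ln(e+T)$. Since $\frac1T\sum_t\|\nabla_t\|\le R/\sqrt T$, dividing \eqref{eq:x} by $\sqrt T$ gives the two bounds, with $(p,q)=(\frac12,\frac12)$ and $(p,q)=(\frac13,\frac23)$. The claim about $\X_{\rm out}$ follows by averaging over its index.
\end{proof}

\section{Proof for Section~\ref{sec:zero}}\label{app:zero}

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
If $\sigma=0$, then $\G_t=\nabla_t$ and $\G'_t=\nabla_{t-1}$, so the trajectory is almost surely equal to a deterministic one. We may therefore take $\Lambda=\ln\max\{e,H_T,Q_T\}$. Let $B\le C\Lambda$ be as in Appendix~\ref{app:main}, where \eqref{eq:x} was derived for every valid $\Lambda$. Then $R\le B^2$, so $H_T=1+R^2\le2B^4$. Also $Y\le B$, so Lemma~\ref{lem:path} gives $Q_T\le2B^6$. Hence
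\[
\Lambda^7/7!\le e^\Lambda\le2B^6\le2C^6\Lambda^6.
\]
This bounds $\Lambda$, and thus $R\le C^2\Lambda^2$, in terms of $C$ alone and for every $T$. The second claim follows from $\frac1T\sum_t\|\nabla_t\|\le R/\sqrt T$.
\end{proof}

\section{Comparison with the Original Constants}\label{app:const}

In this appendix, a letter $C$ with a subscript denotes the constant of that name in \cite[Section 5]{optmuon}, and we use only its definition. The two coefficients stated there are $C_z\sqrt{2+8C_z^2}$ and $2^{3/4}C_z$ for OptMuon-A, and $4C_z^2$ and $2C_z$ for OptMuon-I. Since $C\ge1$, it suffices to show $C\le C_z$ for each variant.

Let $\mu:=\ln(e+\hG^2)$. For both variants the definitions give
\[
C_z^2\ge2C_v\ge8\lambda C_x\ge96\lambda F_1^2/\theta^2+24\lambda n^2C_u.
\]
They also give
\begin{align*}
\text{A:}\quad C_u&\ge4C_eC_b\ge4\cdot88\lambda\mu\cdot(52\lambda+9\delta)\mu\ge3000\lambda\nu\mu^2,\\
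\text{I:}\quad C_u&\ge288(C_I^2+C_J^2)\ge144C_I(C_I+C_J)\ge144\cdot90\lambda\mu\cdot(90\lambda+64\delta)\mu\ge3000\lambda\nu\mu^2.
\end{align*}
Hence $C^2\le32\lambda F_1^2/\theta^2+12800\lambda^2n\nu\mu^2\le C_z^2$.

\end{document}
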